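\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bd}{b^{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\rho}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}

\title{Heisenberg-limited learning of interacting bosons\\ with bounded control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tong, Ni, Gefen and Ying showed that linear optics suffices to learn a Bose--Hubbard Hamiltonian on $N$ modes to root mean squared error $\epsilon$ in total evolution time $\Or(1/\epsilon)$. Their guarantee requires control pulses at a rate of order $N^2/\epsilon$. We show that the control need not grow with either $N$ or $1/\epsilon$. A static linear-optical control of constant strength, with no pulses, gives total evolution time $\Or(D/\epsilon)$ on every graph of degree $D$. This protocol extends to unknown graphs, long-range hopping and higher anharmonicities. A second, nonadaptive protocol applies beam splitters and phase shifters at a fixed interval and takes time $\Or(\epsilon^{-1}\log^d(1/\epsilon))$ on a $d$-dimensional lattice. Both use coherent states and homodyne detection and tolerate preparation and measurement errors. A lower bound shows that the control cannot be made to vanish with $\epsilon$.
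\end{abstract}

\section{Introduction}

To calibrate an array of superconducting circuits or coupled cavities, one has to infer its Hamiltonian $H$ from its dynamics. The usual measure of cost for this task, \emph{Hamiltonian learning}, is the total time spent evolving under $H$. Averaging many short experiments gives precision $\epsilon$ in time $\Or(\epsilon^{-2})$. The best possible scaling, $\Or(\epsilon^{-1})$, is the Heisenberg limit.

Huang, Tong, Fang and Su \cite{HTFS} reached this limit for many-body qubit systems by inserting random pulses that decouple the system into small pieces. Dutkiewicz, O'Brien and Schuster \cite{DOS} showed that control is in general unavoidable. Li, Tong, Ni, Gefen and Ying \cite{LTNGY} then treated interacting bosons. They learn a Bose--Hubbard Hamiltonian on a graph of degree $D$ in time $\Or(D^2/\epsilon)$, independently of the number of modes $N$, with coherent states, passive linear optics and homodyne detection.

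The price is fast control. The error bound in \cite{LTNGY} for $r$ pulses in time $t$ is $\Or(N^2t^2/r)$, so the pulse rate is of order $N^2/\epsilon$. Its authors list the dependence on $\epsilon$ as an open problem and suggest continuous control as a remedy. Later bosonic protocols cover wider classes of Hamiltonians, but also rely on strong control. Those of \cite{hybrid,DRUT} again insert random unitaries. That of \cite{dissipation} uses engineered multiphoton dissipation of strength $N^2/\epsilon$, up to logarithms. The protocol of \cite{weak} works with much weaker access and has $\epsilon^{-2}$ scaling. Can interacting bosons be learned at the Heisenberg limit with control that stays bounded?

For qubits, much is known about the corresponding question. Constant control strength \cite{DOS} or a constant pulse interval \cite{BLMT,SLO} suffices when multiqubit controls are available. Static single-qubit fields of constant strength suffice for systems of fixed size \cite{static}. Shin and Tong \cite{ST} obtain a pulse interval of about $1/\|H\|$. On $d$-dimensional lattices, Shin, Lee, Marvian and Tong \cite{SLMT} use single-qubit fields of strength $\operatorname{polylog}(1/\epsilon)$ and time $\Or(\epsilon^{-1}\log^d(1/\epsilon)\log^2N)$, and they name bosonic lattices as a direction for future work. These analyses need bounded Hamiltonian terms. Moreover, the protocols of \cite{DOS,BLMT} subtract an estimate of the whole Hamiltonian, whereas a linear-optical control is quadratic and leaves the interaction in place.

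In this paper we answer the question affirmatively for a class containing all the Hamiltonians of \cite{LTNGY}. Our first protocol replaces the pulses by a static quadratic control of constant strength. It keeps the exact $1/\epsilon$ scaling and the independence of $N$, and lowers the degree dependence from $D^2$ to $D$. Our second protocol keeps the pulses but applies them at a constant interval, at a polylogarithmic cost in time on lattices.

The first protocol follows the adaptive cancellation idea of \cite{DOS}, but cancels only the quadratic part of $H$. To handle the unbounded interaction that remains, we draw the coherent amplitudes at random so that the average state is thermal and stationary. We can then work with a thermal operator norm, a tool used for bosonic light cones in \cite{YL,KS}. The second protocol measures eigenphases of the pulsed evolution itself, as in \cite{ST}. It places probes far apart and inverts a nearly linear map, as in \cite{SLMT}. Here the eigenphases belong to bound states of one and two particles, and we isolate the probes by a second-moment version of the transport bound of \cite{SHOE}.

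\section{Results}

We consider $N$ bosonic modes with Hamiltonian
\begin{equation}\label{eq:H}
H=\sum_{i,j}h_{ij}\bd_ib_j+\sum_iu_i(n_i),\qquad n_i=\bd_ib_i .
\end{equation}
The matrix $h$ is Hermitian with $|h_{ij}|\le1$. Except in Theorem~\ref{thm:unknown}, its off-diagonal entries are supported on the edges of a known graph $\mathcal G$ of degree at most $D$, where $D\ge1$. Each $u_i$ is a real function with $u_i(0)=u_i(1)=0$. We fix an integer $q\ge2$ and assume $|u_i(k)|\le1$ for $k\le q$. Nothing is assumed for $k>q$. Since $H$ conserves the particle number, it is a direct sum of finite Hermitian matrices.

The \emph{coefficients} to be learned are the $h_{ij}$ and $u_i(2),\dots,u_i(q)$. The problem of \cite{LTNGY} is the case $q=2$, $h_{ii}=\omega_i$ and $u_i(n)=\xi_in(n-1)/2$. We measure precision by the root mean squared error (RMSE) of each coefficient, and take $\epsilon\le1/2$. As in \cite{LTNGY}, controls are exact and pulses are instantaneous. State-preparation and measurement (SPAM) error is modeled by channels $\mathcal E_1$ and $\mathcal E_2$ acting before and after the evolution, and its size is $\eta=\|\mathcal E_1-\mathcal I\|_\diamond+\|\mathcal E_2-\mathcal I\|_\diamond$. No constant in this paper depends on $N$ or $\epsilon$.

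\subsection{Learning with a static control}

\begin{thm}\label{thm:static}
There is an adaptive protocol that estimates every coefficient of \eqref{eq:H} with RMSE at most $\epsilon$, such that:
\begin{enumerate}
\item The total evolution time is $\Or(D/\epsilon)$, spread over $\Or(D^2\log^2(1/\epsilon))$ experiments.
\item Each experiment prepares random coherent states with on average less than one photon per mode, evolves them under the time-independent Hamiltonian
\[
H-\sum_{i,j}\hat h_{ij}\bd_ib_j,
\]
and measures each mode by homodyne detection. Here $\hat h$ is supported on the vertices and edges of $\mathcal G$, and $|\hat h_{ij}|\le1$. There are no pulses and no ancillas.
\item SPAM error $\eta\le c/D$ is tolerated.
\end{enumerate}
The constant $c>0$ and the implied constants depend only on $q$.
\end{thm}

The matrix $\hat h$ is the current estimate of $h$. Suppose that the entries of $\Delta=h-\hat h$ have size $a$. We evolve for a time $t$ of order $1/(Da)$ and correlate the input amplitude on mode $j$ with the coherence $\ket0\bra1$ on mode $i$. The on-site phases $tu_i(n)$ are large and unknown. Nevertheless, the normalized correlation is close to $\delta_{ij}-\ii t\Delta_{ij}$, with an error controlled by rows $i$ and $j$ of $\Delta$ alone. This lets us halve $a$ in total time $\Or(D/a)$. In a large system some estimates will fail, and the resulting wrong control disturbs their neighbors in later rounds. We bound this effect in mean square, which avoids a factor $\log N$. The proof is in Appendix~\ref{app:static}.

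\subsection{Learning without knowing the graph}

The same data give a correlation for every pair of modes, so they also reveal which couplings are present. The quantity $D$ in the next theorem is the analogue of the effective sparsity of \cite{BLMT}.

\begin{thm}\label{thm:unknown}
Let $h$ be any Hermitian matrix with $|h_{ij}|\le1$, and suppose we know a number $D\ge1$ such that
\[
\sum_{j\ne i}\min\{1,|h_{ij}|^2/\epsilon^2\}\le D\quad\text{for all }i.
\]
Let $0<\delta\le1/2$ and $\eta\le c/D$. With probability at least $1-\delta$, experiments with static quadratic controls determine all coefficients to within $\epsilon$, and the controls satisfy $|\hat h_{ij}|\le2|h_{ij}|$ throughout. The total evolution time is $\Or(D\epsilon^{-1}\log(N/\delta))$.
\end{thm}

This covers every unknown graph of degree $D$. It also covers hopping that decays as $\operatorname{dist}(i,j)^{-\beta}$ on a $d$-dimensional lattice with $\beta>d/2$, for which one can take $D=\Or(\epsilon^{-d/\beta})$.

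\subsection{Learning with pulses at a fixed interval}

Let $\vol(r)$ be the largest number of vertices in a ball of radius $r$ in $\mathcal G$.

\begin{thm}\label{thm:pulsed}
Let $q=2$. There are an absolute constant $\eta_0>0$ and a constant $\tau_0\in(0,1)$ depending only on $D$ with the following property. For $0<\tau\le\tau_0$, put
\begin{equation}\label{eq:R}
R=1+\left\lceil\frac{2\log(1/\epsilon)}{\log(1/\tau)}\right\rceil .
\end{equation}
There is a nonadaptive protocol that estimates every coefficient with RMSE at most $\epsilon$, such that:
\begin{enumerate}
\item The total evolution time is $\Or(D\vol(4R)/\epsilon)$, spread over $\Or(D\vol(4R)\log^2(1/\epsilon))$ experiments.
\item The inputs are coherent states and the measurements are homodyne. The controls are phase shifters and beam splitters, some of which couple a mode to a fresh vacuum mode. They act only at integer multiples of $\tau$.
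\item SPAM error $\eta\le\eta_0$ is tolerated.
\end{enumerate}
\end{thm}

Since $\vol(r)\le(D+1)^r$ in general and $\vol(r)=\Or(r^d)$ on a lattice, we get the following comparison. Here $D$ is fixed and $\gamma>0$ is an arbitrary constant.
\begin{center}
\begin{tabular}{llll}
\hline
Protocol & Graph & Pulse rate & Total evolution time\\
\hline
Li et al.\ \cite{LTNGY} & bounded degree & $\Or(N^2\epsilon^{-1})$ & $\Or(\epsilon^{-1})$\\
Theorem~\ref{thm:static} & bounded degree & $0$ (static control) & $\Or(\epsilon^{-1})$\\
Theorem~\ref{thm:pulsed} & bounded degree & $\Or(\epsilon^{-\gamma})$ & $\Or(\epsilon^{-1})$\\
Theorem~\ref{thm:pulsed} & bounded degree & $\Or(1)$ & $\Or(\epsilon^{-1-\gamma})$\\
Theorem~\ref{thm:pulsed} & $d$-dimensional lattice & $\Or(1)$ & $\Or(\epsilon^{-1}\log^d(1/\epsilon))$\\
\hline
\end{tabular}
\end{center}

The protocol shifts the phase of one mode by $2\pi/3$ in every period. This binds one or two particles to that mode. A weak coherent state overlaps the bound states and the vacuum, so it gives access to the two eigenphases. Its components with more particles need not stay bound. We stop them from reaching other probes by swapping the modes between the probes with vacuum in every period. The eigenphases are close to linear functions of the coefficients, and we recover the coefficients by a fixed-point iteration. The proof is in Appendix~\ref{app:pulsed}.

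\subsection{The amount of control that is necessary}

Consider protocols that run a bounded number of experiments, each chosen using the earlier outcomes. An experiment first fixes a duration and a control schedule. The schedule consists of a passive quadratic Hamiltonian, possibly time dependent, whose coefficient matrix has norm at most $g$, and of passive linear-optical pulses at least $\tau$ apart. Both may involve ancillas, and $\tau=\infty$ is allowed. The experiment then prepares a possibly random coherent state with mean total photon number at most $n_0$, evolves it, and ends with an arbitrary measurement.

\begin{thm}\label{thm:lower}
If such a protocol learns every two-mode Hamiltonian \eqref{eq:H} with RMSE at most $\epsilon\le1/12$ in total evolution time at most $T$, then
\[
T+(g+\tau^{-1})^2T^2\ge\frac{1}{800\,n_0\epsilon^2}.
\]
\end{thm}

At fixed $n_0$, the scaling $T=\Or(1/\epsilon)$ therefore forces $g+\tau^{-1}=\Omega(1)$. The control strength in Theorem~\ref{thm:static} is thus optimal up to a constant. Likewise, if $g=0$ and $T=o(\epsilon^{-2})$, the number of periods $T/\tau$ is $\Omega(1/\epsilon)$. Theorem~\ref{thm:pulsed} attains this on lattices up to a factor $\log^d(1/\epsilon)$. Related bounds for qubits appear in \cite{DOS,Hu}. The proof is in Appendix~\ref{app:lower}.

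\section{Discussion}

We have shown that a bounded amount of linear-optical control is enough to learn interacting bosons at the Heisenberg limit. Each of our protocols asks for something that the protocol of \cite{LTNGY} does not. The static protocol needs tunable couplings and $\Or(\log(1/\epsilon))$ rounds of adaptivity, and its SPAM threshold decreases with the degree. The pulsed protocol needs a supply of vacuum modes. We have not optimized the constants.

Several questions remain. We do not know whether a constant pulse interval is compatible with time exactly $\Or(1/\epsilon)$, uniformly in $N$. The logarithms in Theorem~\ref{thm:pulsed} come from separating the probes far enough that their bound states do not interact within time $1/\epsilon$. We also do not claim that the linear dependence on $D$ is optimal. Finally, both proofs use conservation of the particle number, so they do not cover the general polynomial Hamiltonians of \cite{DRUT,dissipation}.

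\section{Methods}

\subsection{Obtaining a stationary ensemble from random coherent states}\label{sec:thermal}

Draw $\alpha_1,\dots,\alpha_N$ independently from the centered circular complex Gaussian distribution with $\E|\alpha_i|^2=\bar n=z/(1-z)$, where $0<z<1$. The average of the product coherent state $\ket\alpha$ is the thermal state
\[
\rho=\E\ket\alpha\bra\alpha=\bigotimes_i(1-z)z^{n_i}.
\]
It is a function of the total particle number, so it commutes with every number-conserving Hamiltonian $H'$. For operators that lower the particle number by a fixed $k$, define
\[
\ip AB=\Tr(\rho A^\dagger B),\qquad \|A\|_\rho^2=\ip AA .
\]
Such an operator is a sequence of finite matrices, one from each $(n+k)$-particle sector to the $n$-particle sector. The inner product is a weighted sum of the Hilbert--Schmidt inner products of these blocks. On each block, the map $\U_t(A)=e^{\ii H't}Ae^{-\ii H't}$ is unitary and the map $[H',\cdot\,]$ is Hermitian. The norm is multiplicative over tensor factors.

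Although $\rho$ does not evolve, we know which amplitudes were drawn. From $\bra\alpha\bd_j=\bar\alpha_j\bra\alpha$ we get $\E[\bar\alpha_j^k\ket\alpha\bra\alpha]=\rho\,(\bd_j)^k$. Hence, for a bounded operator $O$ that lowers the particle number by $k$,
\begin{equation}\label{eq:corr}
\E\big[\bar\alpha_j^k\braket{\alpha|\U_t(O)|\alpha}\big]=\ip{b_j^k}{\U_t(O)}.
\end{equation}
The measurable correlation on the left is therefore a matrix element of a unitary map between two vectors whose norms do not depend on $N$. We will estimate it without a cutoff on the particle number and without a Lieb--Robinson bound.

\appendix

\section{Estimating coherences from homodyne data}

Both protocols measure the single-mode operators $O^{(k)}=\ket0\bra k$. The following fact is standard in homodyne tomography.

\begin{lem}\label{lem:homodyne}
Measure $X_\theta=(e^{-\ii\theta}b+e^{\ii\theta}\bd)/\sqrt2$ on a state $\sigma$, with $\theta$ uniformly random. For every $k\ge1$ one can compute from the result a random variable $Y^{(k)}$ with $\E Y^{(k)}=\Tr(\sigma O^{(k)})$ and $|Y^{(k)}|=M_k$, where $M_k$ depends only on $k$.
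\end{lem}
\begin{proof}
A finite-rank operator $O$ in the number basis has the expansion $O=\pi^{-1}\int\Tr(OW_\beta^\dagger)W_\beta\,\dd^2\beta$, where $W_\beta=e^{\beta\bd-\bar\beta b}$ \cite{CG}. Thus
\[
O^{(k)}=\int w_k(\beta)W_\beta\,\dd^2\beta,\qquad w_k(\beta)=\frac{(-\beta)^ke^{-|\beta|^2/2}}{\pi\sqrt{k!}}.
\]
Put $M_k=\int|w_k|$ and write $\beta=\ii re^{\ii\theta}$, so that $W_\beta=e^{\ii\sqrt2rX_\theta}$. Under the density $|w_k|/M_k$, the angle $\theta$ is uniform and independent of $r$. Given the outcome $x$, draw $r$ from its marginal and set $Y^{(k)}=M_k(-\ii e^{\ii\theta})^ke^{\ii\sqrt2rx}$.
\end{proof}

\section{Learning with a static control}\label{app:static}

We use the ensemble of Section~\ref{sec:thermal} with $z=1/128$. Constants in this appendix depend only on $q$.

Denote the coefficients by $\lambda_e$, listing only one of each pair $h_{ij},h_{ji}$. The \emph{endpoints} of $h_{ij}$ are $i$ and $j$, and both endpoints of $u_i(k)$ are $i$. We write $e\ni i$ if $i$ is an endpoint of $e$. Given estimates $\hat\lambda_e$, which are real for the on-site coefficients, put
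\[
\Delta_e=\lambda_e-\hat\lambda_e,\qquad r_i=\Big(\sum_{e\ni i}|\Delta_e|^2\Big)^{1/2}.
\]
The system evolves under $H'=H_0+V$, where
\[
H_0=\sum_iu_i(n_i),\qquad V=\sum_{i,j}\Delta_{ij}\bd_ib_j,\qquad \Delta_{ij}=h_{ij}-\hat h_{ij}.
\]

\subsection{The response to the residual hopping}

Let $\gamma_k=\ip{b^k}{O^{(k)}}=\sqrt{k!}\,(1-z)z^k$, and define
\[
S^{(k)}_{ij}(t)=\gamma_k^{-1}\ip{b_j^k}{\U_t(O_i^{(k)})}.
\]

\begin{lem}\label{lem:response}
There is a constant $C_0$ such that, for every Hermitian $\Delta$, all $t\ge0$ and $1\le k\le q$,
\begin{align}
\big|e^{\ii tu_i(k)}S^{(k)}_{ii}(t)-1+\ii tk\Delta_{ii}\big|&\le C_0t^2r_i^2,\label{eq:diag}\\
\big|S^{(1)}_{ij}(t)+\ii t\Delta_{ij}\big|&\le4zt|\Delta_{ij}|+C_0t^2r_ir_j\qquad(i\ne j).\label{eq:offdiag}
\end{align}
\end{lem}
\begin{proof}
Let $L=[V,\cdot\,]$ and $\U^0_t(A)=e^{\ii H_0t}Ae^{-\ii H_0t}$. Applying Duhamel's formula once on each side gives, on every finite block,
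\begin{equation}\label{eq:duhamel}
\U_t=\U^0_t+\ii\int_0^t\U^0_{t-s}L\,\U^0_s\,\dd s-\iint_{\substack{s,s'\ge0\\ s+s'\le t}}\U^0_{s'}L\,\U_{t-s-s'}L\,\U^0_s\,\dd s\,\dd s'.
\end{equation}
For an operator $B$ on mode $i$,
\begin{equation}\label{eq:comm}
LB=\Delta_{ii}[n_i,B]+[\bd_i,B]\,c_i+[b_i,B]\,c_i^\dagger,\qquad c_i=\sum_{l\ne i}\Delta_{il}b_l .
\end{equation}

\textbf{The remainder.} We have $\|c_i\|_\rho^2\le\bar nr_i^2$ and $\|c_i^\dagger\|_\rho^2\le(\bar n+1)r_i^2$. Suppose that $B=\sum_n\beta_n\ket n\bra{n+k}$ with $|\beta_n|\le(n+k)^{k/2}$. Each single-mode commutator in \eqref{eq:comm} then has a single nonzero diagonal, with polynomially bounded entries. The weights in $\rho$ decay geometrically, so $\|LB\|_\rho\le Cr_i$ for a constant $C$. Both $\U^0_s(b_i^k)$ and $\U^0_s(O_i^{(k)})$ are of this form for every real $s$, because $\U^0_s$ only multiplies their entries by phases. By unitarity and the Cauchy--Schwarz inequality,
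\[
\big|\ip{L\,\U^0_{-s'}(b_j^k)}{\U_{t-s-s'}L\,\U^0_s(O_i^{(k)})}\big|\le C^2r_ir_j .
\]
These norm bounds also justify summing \eqref{eq:duhamel} over the blocks. The last term of \eqref{eq:duhamel} thus contributes at most $C_0t^2r_ir_j$ to $S^{(k)}_{ij}$.

\textbf{The case $i=j$.} We have $\U^0_s(O_i^{(k)})=e^{-\ii su_i(k)}O_i^{(k)}$ and $[n_i,O_i^{(k)}]=-kO_i^{(k)}$. The terms with $c_i$ and $c_i^\dagger$ do not contribute at first order, since operators that change the occupation of a mode $l\ne i$ have zero thermal mean. So the first two terms of \eqref{eq:duhamel} give $e^{-\ii tu_i(k)}(1-\ii tk\Delta_{ii})$. This proves \eqref{eq:diag}.

\textbf{The case $i\ne j$, $k=1$.} The zeroth-order term vanishes, and $\U^0_s$ fixes $O_i^{(1)}$. At first order, a term of \eqref{eq:comm} contributes only if it preserves $n_i$ and lowers $n_j$. The only such term is
\[
\Delta_{ij}[\bd_i,O_i^{(1)}]\,b_j=\Delta_{ij}(\ket1\bra1-\ket0\bra0)_i\,b_j .
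\]
The factor on mode $i$ has thermal mean $-(1-z)^2$. The contribution to $S^{(1)}_{ij}$ is therefore
\[
-\ii\Delta_{ij}\int_0^t\sum_{n\ge1}p_n\,e^{-\ii s(u_j(n)-u_j(n-1))}\,\dd s,\qquad p_n=(1-z)^2nz^{n-1}.
\]
The $p_n$ sum to $1$, and the phase factor for $n=1$ equals $1$. Hence the integrand differs from $1$ by at most $2(1-p_1)\le4z$. This proves \eqref{eq:offdiag}.
\end{proof}

\subsection{One round of estimation}

Put $D'=D+q$.

\begin{lem}\label{lem:round}
There is a constant $c>0$ such that the following holds for $\eta\le c/D$. Fix the estimates $\hat\lambda$, a number $a>0$ and $0<f\le1/2$. From $\Or(D^2\log(1/f))$ experiments of duration $\Theta(1/(Da))$ one can compute numbers $\hat G_e$ for all $e$. For each $e$, with endpoints $i$ and $j$, outside an event of probability at most $f$,
\begin{equation}\label{eq:round}
r_i,r_j\le2a\sqrt{D'}\quad\Longrightarrow\quad|\hat G_e-\Delta_e|\le\frac{|\Delta_e|+3a}{32}.
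\end{equation}
\end{lem}
\begin{proof}
Evolve $\ket\alpha$ for time $t$ and apply Lemma~\ref{lem:homodyne} to every mode. Put $Z^{(k)}_{ij}=\gamma_k^{-1}\bar\alpha_j^kY_i^{(k)}$. Without SPAM error, $\E Z^{(k)}_{ij}=S^{(k)}_{ij}(t)$ by \eqref{eq:corr}. SPAM error changes the final state by at most $\eta$ in trace norm for each $\alpha$, so it changes this mean by at most $\eta\,\E|\alpha_j|^k/\gamma_k$. In either case $\E|Z^{(k)}_{ij}|^2=\Or(1)$. Define
\[
G_{h_{ij}}=\frac{\ii}{t}\big(Z^{(1)}_{ij}-\delta_{ij}\big),\qquad
G_{u_i(k)}=\frac{\ii}{t}\big(e^{\ii t\hat u_i(k)}Z^{(k)}_{ii}-1\big)-k\,G_{h_{ii}} .
\]
For a constant $C_1$ we have
\begin{equation}\label{eq:bias}
|\E G_e-\Delta_e|\le|\Delta_e|/32+C_1tr_ir_j+C_1\eta/t .
\end{equation}
For $e=h_{ij}$ this is Lemma~\ref{lem:response}. For $e=u_i(k)$, apply \eqref{eq:diag} at levels $k$ and $1$. Up to an error $\Or(tr_i^2+\eta/t)$, it gives
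\[
\E G_e=\frac{\ii}{t}\big(e^{-\ii t\Delta_e}-1\big)+k\Delta_{ii}\big(e^{-\ii t\Delta_e}-1\big).
\]
The right side differs from $\Delta_e$ by at most $t\Delta_e^2/2+kt|\Delta_{ii}\Delta_e|=\Or(tr_i^2)$.

Choose $t=1/(128C_1D'a)$. Under the hypothesis of \eqref{eq:round}, the second term of \eqref{eq:bias} is at most $a/32$. So is the third, if $\eta\le1/(4096C_1^2D')$.

The variance of $G_e$ is $\Or(t^{-2})=\Or(D^2a^2)$. By Chebyshev's inequality, the mean of $\Or(D^2)$ samples is within $a/64$ of $\E G_e$ with probability at least $3/4$. Take $\Or(\log(1/f))$ independent such means, and let $\hat G_e$ be their median, computed separately for real and imaginary parts. By Hoeffding's inequality, $|\hat G_e-\E G_e|\le a/32$ with probability at least $1-f$.
\end{proof}

\subsection{Combining the rounds}

Let $\clip_a$ be the nearest-point projection of $\mathbb C$ onto the disc of radius $a$ about $0$. Let $\Pi_e$ be the projection onto the unit disc if $e$ is an off-diagonal coefficient, and onto $[-1,1]$ otherwise. These maps are $1$-Lipschitz, and $\Pi_e$ fixes $\lambda_e$.

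\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $J=\lceil\log_2(4/\epsilon)\rceil$ and start from $\hat\lambda=0$. In round $s=0,\dots,J-1$, apply Lemma~\ref{lem:round} with $a=2^{-s}$ and $f=100^{-(J-s)}$, and update
\[
\hat\lambda_e\leftarrow\Pi_e\big(\hat\lambda_e+\clip_a(\hat G_e)\big).
\]
Round $s$ has $\Or(D^2(J-s))$ experiments of duration $\Or(2^s/D)$. In total there are $\Or(D^2J^2)$ experiments, and the evolution time is $\Or(D\sum_s(J-s)2^s)=\Or(D/\epsilon)$.

To bound the error, define at the start of round $s$
\[
x_e=\max\{0,|\Delta_e|/a-1\},\qquad X_i=\Big(\frac1{D'}\sum_{e\ni i}x_e^2\Big)^{1/2},\qquad Q_s=\max_e(\E x_e^2)^{1/2}.
\]
Each vertex is an endpoint of at most $D'$ coefficients. Hence $r_i\le a\sqrt{D'}(1+X_i)$ and $\E X_i^2\le Q_s^2$. Let $\Delta_e^+$ and $x_e^+$ be the values at the start of the next round, where $a$ is replaced by $a/2$.

We always have $|\Delta^+_e|\le|\Delta_e|+a$, and so $x_e^+\le2x_e+3$. Let $\mathcal F_e$ be the exceptional event of Lemma~\ref{lem:round}, which has probability at most $f$ conditionally on the earlier rounds. If $\mathcal F_e$ does not occur and $X_i,X_j\le1$, then \eqref{eq:round} gives
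\[
|\Delta_e^+|\le|\Delta_e-\clip_a(\Delta_e)|+|\Delta_e-\hat G_e|\le ax_e+\frac{a(x_e+4)}{32},
\]
and so $x_e^+\le3x_e$. In all cases, therefore,
\[
x_e^+\le3x_e+3\big(X_i+X_j+\mathbf 1_{\mathcal F_e}\big).
\]
By Minkowski's inequality, $Q_{s+1}\le9Q_s+3\cdot10^{-(J-s)}$. Since $Q_0=0$, we get $Q_J\le\frac13\sum_{l\ge1}(9/10)^l=3$. The final RMSE is at most $2^{-J}(1+Q_J)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Now every pair of modes carries a coefficient, so there are at most $qN^2$ coefficients. Let $J=\lceil\log_2(1/\epsilon)\rceil$ and start from $\hat\lambda=0$. In round $s=0,\dots,J-1$, apply Lemma~\ref{lem:round} with $a=2^{-s}\ge\epsilon$ and $f=2^{-(J-s)}\delta/(qN^2)$. Compute $\tilde\lambda_e=\Pi_e(\hat\lambda_e+\hat G_e)$. The new estimate is $\tilde\lambda_e$ if $|\tilde\lambda_e|>a/4$, and $0$ otherwise. Summing over the rounds gives the stated evolution time.

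With probability at least $1-\delta$, no exceptional event occurs. In that case we show by induction that
\[
|\Delta_e|\le\min\{2^{-s},|\lambda_e|\}\quad\text{for all $e$, after $s$ rounds.}
\]
This holds for $s=0$. If it holds for some $s<J$, then $r_i^2\le a^2D'$ by the assumption on $h$, and \eqref{eq:round} gives $|\tilde\lambda_e-\lambda_e|\le a/8$. If the estimate is set to zero, the new error is $|\lambda_e|\le3a/8$. Otherwise $|\lambda_e|>a/8$ and the new error is at most $a/8$. This completes the induction, which gives both the final accuracy and $|\hat h_{ij}|\le2|h_{ij}|$.
\end{proof}

\section{Learning with pulses at a fixed interval}\label{app:pulsed}

Write $\omega_i=h_{ii}$ and $\xi_i=u_i(2)$. Implied constants in this appendix are absolute. We always assume $\tau\le\tau_0$, and we decrease $\tau_0$ finitely many times in a way that depends only on $D$.

A \emph{probe} is one of the unit vectors
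\[
v=e_i,\qquad v=(e_i+e_j)/\sqrt2,\qquad v=(e_i-\ii e_j)/\sqrt2
\]
in $\mathbb C^N$, where in the last two cases $i<j$ are adjacent. Put $\bd_v=\sum_lv_l\bd_l$ and $\ket{k_v}=(\bd_v)^k\ket{\mathrm{vac}}/\sqrt{k!}$. Distances from $v$ are graph distances from its support. At most $2(D+1)^m$ vertices lie within distance $m$ of $v$. The pulse for $v$ is the passive one- or two-mode unitary
\[
P_v=\zeta^{\bd_vb_v},\qquad\zeta=e^{-2\pi\ii/3}.
\]

Collect the real numbers $\omega_i,\xi_i,\operatorname{Re}h_{ij},\operatorname{Im}h_{ij}$ in a vector $x$. It lies in the cube $\mathcal K$ of vectors with entries in $[-1,1]$. On the one- and two-particle sectors, $H=H(x)$ is linear in $x$. Let $Ax$ be the vector of the numbers $\braket{k_v|H(x)|k_v}$, indexed by the pairs $(v,1)$ for all probes and the pairs $(e_i,2)$. Its entries are
\[
\omega_i,\qquad\frac{\omega_i+\omega_j}2+\operatorname{Re}h_{ij},\qquad\frac{\omega_i+\omega_j}2+\operatorname{Im}h_{ij},\qquad2\omega_i+\xi_i .
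\]
So $A$ is invertible, and both $A$ and $A^{-1}$ have absolute row sums at most $3$.

\subsection{Bound states of one and two particles}

The next proof combines analyticity with the locality of Taylor coefficients, an argument also used in \cite{SLMT}.

\begin{lem}\label{lem:bound}
Let $v$ be a probe, $k\in\{1,2\}$ and $x\in\mathcal K$. In the $k$-particle sector, $P_ve^{-\ii\tau H(x)}$ has a unit eigenvector $\psi_k$ with eigenvalue $\mu_k=\zeta^ke^{-\ii\tau E_{v,k}(x)}$, where $E_{v,k}$ is real and smooth and $E_{v,k}(0)=0$. Moreover:
\begin{enumerate}
\item[(a)] $\|\psi_k-\ket{k_v}\|=\Or(D\tau)$.
\item[(b)] For every integer $R\ge1$, the component of $\psi_k$ with a particle at distance more than $R$ from $v$ has norm at most $\tau^{1+R/2}$.
\item[(c)] $\sum_p\sup_{x\in\mathcal K}\big|\partial_{x_p}\big(E_{v,k}(x)-\braket{k_v|H(x)|k_v}\big)\big|\le1/6$.
\end{enumerate}
\end{lem}
\begin{proof}
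Allow complex $x$ with $|x_p|\le2$ and complex $\tau$ with $|\tau|\le\tau_*=1/(140D)$. The absolute row and column sums of $h$ are then at most $2+4D$. On our sector this gives $\|H(x)\|\le2(2+4D)+2\le14D$. Hence $F=P_ve^{-\ii\tau H(x)}$ satisfies $\|F-P_v\|\le e^{1/10}-1<1/8$.

On this sector, $\zeta^k$ is a simple eigenvalue of $P_v$ with eigenvector $\ket{k_v}$, and the other eigenvalues are at distance $\sqrt3$. On the circle $|w-\zeta^k|=1/2$ we thus have $\|(w-P_v)^{-1}\|\le2$, and the Neumann series gives $\|(w-F)^{-1}-(w-P_v)^{-1}\|\le2/3$. The projection $\frac1{2\pi\ii}\oint(w-F)^{-1}\dd w$ is therefore analytic in $(\tau,x)$ and within $1/3$ of $\ket{k_v}\bra{k_v}$. In particular, it has rank one. Applying it to $\ket{k_v}$ gives an eigenvector $\phi$ of $F$ with $\|\phi-\ket{k_v}\|\le1/3$, whose eigenvalue $\mu_k$ lies inside the circle. The function
\[
g=\ii\log\frac{\mu_k}{\zeta^k}=\ii\log\frac{\braket{k_v|e^{-\ii\tau H(x)}|\phi}}{\braket{k_v|\phi}}
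\]
is analytic and satisfies $|g|\le1$. It is real for real arguments, since $F$ is then unitary. Put $E_{v,k}=g/\tau$ and $\psi_k=\phi/\|\phi\|$.

Expand $\phi=\ket{k_v}+\sum_{m\ge1}\tau^m\phi_m$ and $g=\sum_{m\ge1}\tau^mg_m(x)$. Then $g_1=\braket{k_v|H(x)|k_v}$, and Cauchy's estimate gives
\[
\|\phi_m\|\le\tau_*^{-m}/3,\qquad|g_m(x)|\le\tau_*^{-m}.
\]
This proves (a).

By the Neumann series, $\phi_m$ is a linear combination of products applied to $\ket{k_v}$, each consisting of $m$ factors $H(x)$ and some functions of $P_v$. A factor $H(x)$ moves a particle along at most one edge. A function of $P_v$ moves particles only within the support of $v$. So all particles in $\phi_m$ are within distance $m$ of $v$. Since $\|\phi\|\ge2/3$, the component in (b) has norm at most $\frac12\sum_{m>R}(\tau/\tau_*)^m\le(\tau/\tau_*)^{R+1}$. This is at most $\tau^{1+R/2}$ when $\tau\le\tau_*^4$.

For the same reason, $g_m$ depends only on coefficients with an endpoint within distance $m$ of $v$. These account for at most $4(D+1)^{m+1}$ entries of $x$. Cauchy's estimate in $x_p$ gives $|\partial_{x_p}g_m|\le\tau_*^{-m}$ on $\mathcal K$. The sum in (c) is thus at most $\sum_{m\ge2}4(D+1)^{m+1}\tau^{m-1}\tau_*^{-m}$, which is below $1/6$ for small $\tau_0$.
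\end{proof}

\subsection{Deviation from the single-probe dynamics}

Let $R\ge1$ be an integer, and let $S$ be a set of probes at pairwise distance more than $4R$. For $v\in S$, let $C_v$ and $B_v$ be the sets of vertices within distance $R$ and $2R$ of $v$, respectively. Put $C=\bigcup_{v\in S}C_v$.

The \emph{experiment for $S$} starts with a coherent state of amplitude $\alpha\in(0,1/4]$ in each mode $b_v$, $v\in S$, and vacuum in the orthogonal modes. This is a product of coherent states on the sites. Each period consists of three steps:
\begin{enumerate}
\item Evolve under $H$ for time $\tau$.
\item Apply $P_v$ for every $v\in S$.
\item Reset every mode outside $C$ by swapping it with a fresh vacuum mode.
\end{enumerate}

\begin{lem}\label{lem:isolate}
Let $v\in S$, and let $t$ be a multiple of $\tau$ with $t\tau^{R/2}\le1/2$. At time $t$, the reduced states on $B_v$ in the experiments for $S$ and for $\{v\}$ differ by at most $4t\tau^{R/2}$ in trace norm.
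\end{lem}
\begin{proof}
Let $N_v$ be the number of particles in $B_v$, and let $\Psi$ purify the state at the start of a period. This state is vacuum outside $C$. Assume for now that
\begin{equation}\label{eq:moment}
\|N_v\Psi\|\le1\quad\text{for all }v\in S.
\end{equation}
Then $\|b_i\Psi\|\le\mathbf 1_C(i)$. By the Cauchy--Schwarz inequality, also $\|b_ib_j\Psi\|^2\le\braket{\Psi|n_in_j|\Psi}\le\mathbf 1_C(i)\mathbf 1_C(j)$. Put $\Psi_s=e^{-\ii sH}\Psi$ for $0\le s\le\tau$.

\textbf{Transport within a period.} Let $H_{\mathrm{hop}}=\sum_{i\ne j}h_{ij}\bd_ib_j$, and let $M$ be $b_i$ or $b_ib_j$. Then $MH=H_MM+[M,H_{\mathrm{hop}}]$. Here $H_M$ is obtained from $H$ by increasing the argument $n_l$ of each on-site term by the number of factors $b_l$ in $M$. Since $H_M$ is self-adjoint, Duhamel's formula gives
\[
\|M\Psi_s\|\le\|M\Psi\|+\int_0^s\|[M,H_{\mathrm{hop}}]\Psi_{s'}\|\,\dd s'.
\]
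The formula holds in each particle-number sector, and extends to $\Psi$ because the total particle number has a finite second moment. Now $[b_i,H_{\mathrm{hop}}]=\sum_{l\ne i}h_{il}b_l$ and $|h_{il}|\le1$. Iterating the inequality yields
\[
\|b_i\Psi_s\|\le f_i,\qquad\|b_ib_j\Psi_s\|\le f_if_j,\qquad f=e^{\tau\mathcal A}\mathbf 1_C,
\]
where $\mathcal A$ is the adjacency matrix of $\mathcal G$.

\textbf{Cutting the boundary.} Let $V_\partial$ be the sum of the hopping terms on the edges leaving $B_v$. There are at most $2(D+1)^{2R+1}$ such edges. Their endpoints are at distance at least $R$ from $C$, so at these endpoints
\[
f_i\le\sum_{l\ge R}(\tau D)^l/l!\le2(\tau D)^R\le1 .
\]
For $i\ne j$ we have $\|\bd_ib_j\Psi_s\|^2=\|b_ib_j\Psi_s\|^2+\|b_j\Psi_s\|^2$. The commutator $[N_v,H]$ consists of the terms of $V_\partial$, up to signs. Hence, for small $\tau_0$,
\[
\|V_\partial\Psi_s\|,\ \|[N_v,H]\Psi_s\|\le12(D+1)^{2R+1}(\tau D)^R\le\tau^{R/2}.
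\]
Two more applications of Duhamel's formula give
\begin{equation}\label{eq:step}
\|N_v\Psi_\tau\|\le\|N_v\Psi\|+\tau^{1+R/2},\qquad\|\Psi_\tau-e^{-\ii\tau(H-V_\partial)}\Psi\|\le\tau^{1+R/2}.
\end{equation}

\textbf{Summing over periods.} The pulses commute with $N_v$, and the reset does not increase its second moment. Initially $\|N_v\Psi\|=(\alpha^2+\alpha^4)^{1/2}\le1/2$. By induction, the first bound in \eqref{eq:step} proves \eqref{eq:moment} in all $t/\tau$ periods.

If $H$ is replaced by $H-V_\partial$, one period acts on the reduced state of $B_v$ as a channel $\mathcal T_v$ that does not depend on $S$. By the second bound in \eqref{eq:step}, the true period deviates from $\mathcal T_v$ by at most $2\tau^{1+R/2}$ in trace norm on the states that occur. Channels contract the trace norm. So the reduced state at time $t$ is within $2t\tau^{R/2}$ of the image of the initial reduced state under $\mathcal T_v^{t/\tau}$. Applying this to both $S$ and $\{v\}$ proves the lemma.
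\end{proof}

After $\ell$ periods, we apply Lemma~\ref{lem:homodyne} to each mode $b_v$, $v\in S$. For a two-site probe, a beam splitter first maps $b_v$ to a single site. Put
\[
Z_{v,k}=\sqrt{k!}\,\alpha^{-k}\zeta^{-k\ell}\,Y^{(k)}_v .
\]

\begin{lem}\label{lem:signal}
There are absolute constants $\alpha,\eta_0>0$ such that, if $\eta\le\eta_0$ and $t=\ell\tau$ satisfies $t\tau^{R/2}\le90\sqrt\tau$, then
\[
\big|\E Z_{v,k}-e^{-\ii E_{v,k}(x)t}\big|\le1/4\qquad(v\in S,\ k=1,2).
\]
\end{lem}
\begin{proof}
First take $S=\{v\}$ and $\eta=0$. Define
\[
\Phi_\ell=\mathcal N^{-1}\Big(\ket{\mathrm{vac}}+\alpha\mu_1^\ell\psi_1+\frac{\alpha^2}{\sqrt2}\mu_2^\ell\psi_2\Big),\qquad\mathcal N^2=1+\alpha^2+\frac{\alpha^4}2,
\]
and let $\Phi'_\ell$ be the same vector with $\psi_k$ replaced by $\ket{k_v}$. By Lemma~\ref{lem:bound}(a), $\|\Phi_\ell-\Phi'_\ell\|=\Or(D\tau)$ for all $\ell$. The initial coherent state is within $\Or(\alpha^3)$ of $\Phi'_0$.

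Steps 1 and 2 of a period map $\Phi_\ell$ exactly to $\Phi_{\ell+1}$. By Lemma~\ref{lem:bound}(b), this state is within $2\tau^{1+R/2}$ in trace norm of a state that the reset fixes. The reset therefore changes it by at most $4\tau^{1+R/2}$. Over $\ell$ periods these errors add up to at most $4t\tau^{R/2}$.

Now include the other probes, using Lemma~\ref{lem:isolate}, and the SPAM channels. The final reduced state on $B_v$ is within $\Or(\alpha^3+D\tau+\sqrt\tau+\eta)$ of that of $\Phi'_\ell$. In $\Phi'_\ell$, the operator $O^{(k)}$ on mode $b_v$ has expectation $\mathcal N^{-2}\alpha^k\mu_k^\ell/\sqrt{k!}$. Hence
\[
\big|\E Z_{v,k}-e^{-\ii E_{v,k}(x)t}\big|=\Or\big(\alpha+\alpha^{-2}(D\tau+\sqrt\tau+\eta)\big).
\]
Choose $\alpha$ small, and then $\eta_0$ and $\tau_0$ small.
\end{proof}

\subsection{Recovering the coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:pulsed}]
Let $E(x)$ be the vector of the $E_{v,k}(x)$, indexed like $Ax$. By Lemma~\ref{lem:bound}(c) and $E(0)=0$, its entries have absolute value at most $4$.

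\textbf{Frequency estimation.} We use robust phase estimation \cite{KLY,LTNGY}, and include the argument because our times must be multiples of $\tau$. Choose a multiple $t_0\in[1/8,1/4]$ of $\tau$ and put $t_s=2^st_0$. Let $J$ be the least integer with $t_J\ge45/\epsilon$. With $R$ as in \eqref{eq:R}, we have $t_J\tau^{R/2}\le90\sqrt\tau$, so Lemma~\ref{lem:signal} applies at all these times.

Fix $(v,k)$ and write $\theta=E_{v,k}(x)$. For $s=0,\dots,J$, let $\bar Z_s$ be the mean of $\Or(J-s+1)$ samples of the bounded variable $Z_{v,k}$ at time $t_s$. By Hoeffding's inequality, we can ensure that $|\bar Z_s-e^{-\ii\theta t_s}|\le1/2$ except with probability $8^{-(J-s+1)}$. Define
\[
\theta_{-1}=0,\qquad\theta_s=\theta_{s-1}-t_s^{-1}\operatorname{Arg}\big(\bar Z_se^{\ii\theta_{s-1}t_s}\big),
\]
with $\operatorname{Arg}$ taking values in $(-\pi,\pi]$. We have $|\theta_{-1}-\theta|\le\pi/(3t_0)$. If $|\theta_{s-1}-\theta|\le\pi/(3t_s)$ and $\bar Z_s$ is accurate, then $|\theta_s-\theta|\le\pi/(6t_s)=\pi/(3t_{s+1})$. If the first inaccurate mean is $\bar Z_s$, the final error is at most $\pi/(3t_s)+\sum_{l\ge s}\pi/t_l\le8/t_s$. Therefore
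\[
\E|\theta_J-\theta|^2\le\frac1{t_J^2}+\sum_{s=0}^J8^{-(J-s+1)}\frac{64}{t_s^2}\le\frac{17}{t_J^2}\le\Big(\frac\epsilon9\Big)^2 .
\]
This takes time $\Or(1/\epsilon)$ and $\Or(\log^2(1/\epsilon))$ experiments, and serves all probes in $S$ at once.

Each probe is within distance $4R$ of at most $2(2D+1)\vol(4R)$ probes. Greedy coloring thus splits the probes into $\Or(D\vol(4R))$ admissible sets $S$. Running through these sets has the stated cost. It gives a vector $\hat E$ that estimates each entry of $E(x)$ with RMSE at most $\epsilon/9$.

\textbf{Inversion.} Put $\Gamma(y)=E(y)-Ay$. By Lemma~\ref{lem:bound}(c), there is a deterministic nonnegative matrix $B$, with row sums at most $1/6$, such that $|\Gamma(y)-\Gamma(y')|\le B|y-y'|$ on $\mathcal K$. Here absolute values and inequalities are entrywise. Let $\Pi_{\mathcal K}$ clip each entry to $[-1,1]$. The map
\[
y\mapsto\Pi_{\mathcal K}A^{-1}\big(\hat E-\Gamma(y)\big)
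\]
contracts $\mathcal K$ by a factor $1/2$ in the maximum norm. Our estimate $\hat x$ is its unique fixed point, to which iteration converges geometrically. Since $x=\Pi_{\mathcal K}A^{-1}(E(x)-\Gamma(x))$,
\[
|\hat x-x|\le|A^{-1}|\big(|\hat E-E(x)|+B|\hat x-x|\big).
\]
Let $Q$ be the largest RMSE of an entry of $\hat x$. Minkowski's inequality gives $Q\le3(\epsilon/9+Q/6)$, so $Q\le2\epsilon/3$. A complex coefficient $h_{ij}$ then has RMSE at most $\sqrt2Q<\epsilon$.
\end{proof}

\section{The lower bound on control}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $u_1=u_2=0$ and put $\nu=g+\tau^{-1}$. Compare $h^0=\operatorname{diag}(1,-1)$ with $h^1=Wh^0W^\dagger$, where $W$ is the real rotation by $\varphi=8\epsilon\le\pi/4$. The off-diagonal entries differ by $\sin2\varphi\ge8\epsilon$. By Chebyshev's inequality, the protocol distinguishes the two cases with error probability at most $1/16$. The two distributions of its transcript therefore have total variation distance at least $7/8$, and Bhattacharyya coefficient at most $\sqrt{1-(7/8)^2}<1/2$.

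Consider one experiment of duration $t$, which has $p\le1+t/\tau$ pulses. In case $j\in\{0,1\}$ it maps the coherent state $\ket\alpha$ to $\ket{U_j\alpha}$, where $U_j$ is a unitary matrix on the system and ancilla modes. Extend $W$ by the identity on the ancillas, so that $\|W-I\|\le\varphi$. From $\|h^1-h^0\|\le2\varphi$ we get $\|U_1-U_0\|\le2\varphi t$.

For a second bound, note that $W^\dagger U_1W$ is the propagator for $h^0$ with all controls conjugated by $W$. Conjugation changes each pulse by at most $2\varphi$ and the control matrix by at most $2\varphi g$. It also changes $U_1$ itself by at most $2\varphi$. Hence $\|U_1-U_0\|\le2\varphi(1+p+gt)\le2\varphi(2+\nu t)$. Treating the cases $\nu t\le2$ and $\nu t>2$ separately, we obtain
\[
\|U_1-U_0\|^2\le4\varphi^2\min\{t,2+\nu t\}^2\le16\varphi^2(t+\nu^2t^2).
\]

For any measurement on two pure states, the Bhattacharyya coefficient of the outcomes is at least the absolute value of their overlap. By Jensen's inequality, the coefficient of the pair consisting of $\alpha$ and the outcome, conditional on the earlier transcript, is therefore at least
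\[
\E\,e^{-\|(U_1-U_0)\alpha\|^2/2}\ge e^{-8n_0\varphi^2(t+\nu^2t^2)}.
\]
Along every run of the protocol, the quantities $t+\nu^2t^2$ sum to at most $T+\nu^2T^2$. Backward induction over the experiments shows that the coefficient of the whole transcript is at least $e^{-8n_0\varphi^2(T+\nu^2T^2)}$. Thus $512\,n_0\epsilon^2(T+\nu^2T^2)\ge\ln2$, which implies the claim.
\end{proof}

\end{document}
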